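\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amsfonts}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\renewcommand{\L}{\mathcal L}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\KCOMP}{\hat{\mathcal K}_{\mathrm{COMP}}}

\begin{document}

\title{An Infinite Hierarchy of\\ Adaptivity Gaps in Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully adaptive group testing finds $d$ defectives among $n$ items with about $\log_2\binom nd$ tests and never errs, even when $d$ is known only up to a constant factor. We ask how many stages of tests this guarantee requires. We prove that the zero-error capacity with $r$ stages is $1-2^{-\Theta(r)}$ in every sublinear sparsity regime. Thus no fixed number of stages attains the counting bound, and there are infinitely many adaptivity gaps. For the converse, we hide extra defectives drawn from the posterior distribution, and show that stage sizes can grow at most geometrically. For achievability, we give an algorithm that combines binary splitting with Bernoulli tests and COMP. As consequences, coming within $O(d)$ tests of the counting bound takes $\Theta(\log\log n)$ stages when $d$ is a power of $n$, and boundedly many stages attain rate $1$ if and only if the permitted error probability is not exponentially small in the number of tests.
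\end{abstract}

\section{Main result}

Among $n$ items, an unknown subset $\K$ is defective. A test is a set of items, and it is positive exactly when it meets $\K$. We carry out tests in $r$ \emph{stages}: the tests of one stage are performed in parallel, but may depend on the outcomes of all earlier stages. Logarithms are to base $2$.

The counting bound says that finding $d$ defectives takes about $\log\binom nd$ tests. Aldridge \cite{aldridge} proved that a single stage of Bernoulli tests cannot meet this bound when $d=\Theta(n^\theta)$ with $\theta>1/3$. Such a shortfall is called an adaptivity gap, and one would like to know how much adaptivity is needed to close it. If the error probability need only tend to $0$, then two stages are enough \cite{scarlett,coja}.

Fully adaptive binary splitting in the style of Hwang \cite{hwang} offers much more, however. It never fails, and it uses $\log\binom nd+O(d)$ tests even if $d$ is known only up to a constant factor. We determine how many stages it takes to recover this full guarantee.

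Suppose we are told that $k\le|\K|\le k'$, and call such sets \emph{admissible}. An algorithm \emph{succeeds with redundancy $\rho$} on $\K$ if it outputs $\K$ after at most
\[ \log\binom{n}{|\K|}+\rho \]
tests. Write $\rho_r(\delta)$ for the infimum of those $\rho\ge0$ for which some $r$-stage algorithm, possibly randomised, succeeds with probability at least $1-\delta$ on every admissible set. The zero-error case is $\delta=0$, where we read $\log(1/\delta)$ as $\infty$.

\begin{theorem}\label{main}
Let $1\le k<k'\le n/2$, and put $\eta=\min\{k'/k-1,1\}$. For every $r\ge1$ and $\delta\in[0,1)$,
\begin{equation}\label{lower}
 \rho_r(\delta)\ge\left(\frac{\eta^2}{2^{15}}\right)^{\!r}\min\left\{\log\binom nk,\log\frac1\delta\right\}-74k .
\end{equation}
In the other direction, there are absolute constants $A,b>0$ such that, for every $r\ge2$,
\begin{equation}\label{upper}
 \rho_r(0)\le A\left(2^{-br}\log\binom n{k'}+k'+r\right).
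\end{equation}
\end{theorem}

We have not tried to optimise any of the constants.

The theorem is easiest to read in terms of rates \cite{baldassini}. Fix $\lambda>1$, let $k=k(n)\ge1$ be any sequence with $k=o(n)$, and put $k'=\lceil\lambda k\rceil$. Call a rate $R$ \emph{achievable in $r$ stages} if, for all large $n$, some zero-error $r$-stage algorithm finds each admissible $\K$ with at most $\frac1R\log\binom n{|\K|}$ tests. The \emph{$r$-stage capacity} $C_r$ is the supremum of these rates.

\begin{theorem}\label{capthm}
There are constants $a,A'>0$, depending only on $\lambda$, such that for all $r\ge2$,
\begin{equation}\label{cap}
 2^{-ar}\le 1-C_r\le A'\,2^{-br}.
\end{equation}
\end{theorem}

So knowing the number of defectives to within one per cent, and having a thousand stages, is still not enough to learn one bit per test in the worst case. On the other hand, the loss shrinks exponentially with the number of stages, at a speed that does not deteriorate as $k$ grows.

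Most earlier work on zero-error multistage testing uses a single budget of tests for all sets of size at most $k'$. In that setting two stages give the correct order of growth \cite{dr,debonis}, with rate $1/(\ee\ln2)\approx0.531$ for large $k'$ \cite{dvps}. Rate $1$ has been attained for two defectives \cite{hyper,vorobyev} and for three \cite{vorobyev3}. Our achievability result applies to this setting as well. Our converse does not: it needs $k'>k$, and it compares the number of tests with the counting bound for the true number of defectives, as is done in competitive group testing \cite{duhwang}.

The closest converses that we know are the following two. M\'ezard and Toninelli \cite{mezard} showed that, for independent defectives, two-stage zero-error algorithms have average-case rate at most $\ln2$. Damaschke and Sheikh Muhammad \cite{dm} showed that, when nothing is known about $d$, a deterministic algorithm needs $\Omega(\log d/\log\log d)$ stages to be order-optimal. The latter obstruction disappears once $d$ is known up to a constant factor. For that case we know of no earlier bound that keeps the rate below $1$ for three or more stages.

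The proof has three ingredients:
\begin{enumerate}
\item A typicality bound, which shows that a long stage must consist of nearly balanced tests under every sufficiently spread-out distribution on defective sets (Subsection \ref{typbd});
\item A way of hiding extra defectives, which gives two such distributions for which no test is balanced under both (Subsection \ref{hidbd});
\item An algorithm in which a defective that stays hidden saves enough tests to pay for its later discovery (Subsections \ref{gsalg} and \ref{gsbd}).
\end{enumerate}

In Section \ref{corrs} we draw the following conclusions:
\begin{itemize}
\item The capacities $C_r$ take infinitely many different values.
\item For $k=\Theta(n^\theta)$, redundancy $O(k)$ takes $\Theta(\log\log n)$ stages.
\item A bounded number of stages attains rate $1$ precisely when $\log(1/\delta)=o\big(\log\binom nk\big)$.
\item In the single-budget problem, $O(\log(1/\epsilon))$ stages attain rate $1-\epsilon$, however large $k'=o(n)$ is.
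\end{itemize}

\section{Notation and algorithms}

We first set out the model. We then recall a property of COMP, and use it to build the algorithm behind \eqref{upper}.

\subsection{Group testing notation}

A deterministic $r$-stage algorithm chooses, at each stage, a finite and possibly empty list of tests as a function of the earlier outcomes. After stage $r$ it outputs a set of items. A randomised algorithm is a random choice of deterministic algorithm.

The \emph{transcript} of the first $j$ stages is the binary string of their outcomes, and it is \emph{complete} if $j=r$. The length of each stage is determined by the outcomes before it, so no complete transcript is a proper prefix of another.

Following \cite{aldridge}, a set is \emph{satisfying} for a transcript if it meets all of the positive tests and none of the negative ones. By induction on the stages, these are exactly the defective sets on which the algorithm would produce that transcript.

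We write $h$ for the binary entropy function and $\log^+x=\max\{\log x,0\}$. We use the standard bounds $(n/d)^d\le\binom nd\le(\ee n/d)^d$ freely. We also use that, for $N>0$, the function $x\log(\ee N/x)$ increases on $(0,N]$ and satisfies
\begin{equation}\label{xlog}
 x\log\frac{\ee N}{x}\le N\log\ee\qquad\text{for all }x>0.
\end{equation}
Its value at $x=0$ is taken to be $0$.

\subsection{The COMP algorithm}

COMP \cite{chan} returns the list $\KCOMP$ of items that lie in no negative test. This list always contains the defective set. Moreover, if $\K$ is satisfying and
\begin{equation}\label{sandwich}
 \K\subseteq\L\subseteq\KCOMP ,
\end{equation}
then $\L$ is satisfying too. This sandwich drives the converse in \cite{aldridge}, and we will use it in ours.

For achievability we need the well-known fact that Bernoulli tests keep the list short in the worst case (see \cite{dr,debonis} for results of this kind). We include the proof.

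\begin{lemma}\label{listlem}
Let $0\le g\le N$ be integers. On any set of at most $N$ items there is a nonadaptive design with at most $1+5g\log(\ee N/g)$ tests such that $|\KCOMP|\le2g$ whenever there are at most $g$ defectives.
\end{lemma}

\begin{IEEEproof}
By adding dummy items, we may assume there are exactly $N$. If $g=0$, use one test containing everything. If $2g\ge N$, use no tests.

Otherwise, take $T=\lceil5g\log(\ee N/g)\rceil$ tests, and put each item in each test independently with probability $1-2^{-1/g}$. For disjoint sets $U,V$ of size $g$, a test misses $U$ and meets $V$ with probability $1/4$. Since $(3/4)^5<1/4$, we have $\binom Ng^2(3/4)^T<1$. So some design has such a test for every pair $(U,V)$.

Suppose that, for this design, there are at most $g$ defectives and $|\KCOMP|>2g$. Choose disjoint $U,V\subseteq\KCOMP$ of size $g$ with all the defectives in $U$. Then some negative test meets $V$, which is a contradiction.
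\end{IEEEproof}

\subsection{The GS algorithm}\label{gsalg}

Our algorithm, which we call GS for `geometric splitting', takes the upper bound $k'$ and an integer parameter $s\ge0$.

Put $\ell=\lceil\log(n/k')\rceil$, and give the items distinct labels from $\{1,\dots,k'\}\times\{0,1\}^\ell$. A \emph{cell at depth $m$} is the set of items whose labels have a given first entry and given first $m$ bits. There are $k'2^m$ such cells, some possibly empty. A cell is \emph{live} if it contains a defective. By testing unions of cells, we can apply Lemma \ref{listlem} with cells as items and live cells as defectives.

GS finds the live cells at depths $m_0<m_1<\dots<m_J=\ell$, where
\begin{align*}
 m_0&=\min\big\{\ell,\max\{300,\lceil2^{-s}\ell\rceil\}\big\},\\
 m_{j+1}&=\min\big\{\ell,\,m_j+\lfloor m_j/300\rfloor\big\}.
\end{align*}
Write $w_j=m_{j+1}-m_j$, so that a cell at depth $m_j$ has $2^{w_j}$ \emph{children} at depth $m_{j+1}$. The algorithm also keeps a real number $\gamma$, its \emph{guess}, which starts at $\gamma_{\min}=2^{-s}k'$.

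In the first stage, apply Lemma \ref{listlem} to all cells at depth $m_0$, with $g=k'$ and $N=k'2^{m_0}$. In the second, test each listed cell on its own. We now know the live cells at depth $m_0$. Then, for $j=0,\dots,J-1$, carry out the following \emph{phase}.
\begin{enumerate}
\item \emph{Nominate.} For each live cell at depth $m_j$, perform $w_j$ tests. The $i$th consists of the items of that cell whose bit number $m_j+i$ equals $1$. The string of outcomes names one child of the cell, its \emph{nominee}.
\item \emph{Check.} Apply Lemma \ref{listlem} to all the children of live cells that are not nominees, with $g=\lfloor\gamma\rfloor$ and $N=k'2^{w_j}$. If more than $2g$ cells are listed, double $\gamma$ and repeat this step in a new stage.
\item \emph{Confirm.} Test each listed cell on its own, and also the nominee of each cell that has a listed child. Then replace $\gamma$ by $\max\{\gamma/4,\gamma_{\min}\}$.
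\end{enumerate}

The list contains every live child that is not a nominee. So a live cell with no listed child has exactly one live child, namely its nominee. Hence each phase correctly identifies the live cells at the next depth, and the live cells at depth $\ell$ are the defectives. The checking step terminates, because it cannot be repeated once $\gamma=k'$.

Separating the defectives into bins and then reading off their labels is a familiar plan \cite{hyper,dm2,scarlett2}. The difficulty in the worst case is that many defectives can share a cell down to any depth. GS is arranged so that this costs it almost nothing.

\section{Proof of main result}

\subsection{Outline of proof}\label{outline}

The upper bound \eqref{upper} follows from Lemma \ref{gslem} below, on taking $s=\lfloor(r-2)/3001\rfloor$. Here we deduce the converse \eqref{lower} from Lemmas \ref{typlem} and \ref{hidlem}.

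The idea is this. After $t$ tests, we can add defectives that are invisible in the transcript so far, at a cost of only $O(t+k)$ bits of entropy. The algorithm must therefore be nearly optimal both with and without them. But no test is balanced in both cases, so in one of them the next stage wastes a constant fraction of its tests. Hence that stage has only $O(t+k+\rho)$ tests.

We now give the details. Narrowing the range of admissible sizes can only help the algorithm, so assume that $k'=k+\kappa$, where $\kappa=\eta k$ is an integer between $1$ and $k$. Take an algorithm that succeeds with redundancy $\rho\ge0$ with probability at least $1-\delta$ on each admissible set. Let $\phi_d$ be the fraction of sets of size $d$ on which it does not succeed. By averaging, we can fix its random choices so that
\begin{equation}\label{fail}
 \sum_{d=k}^{k+\kappa}\phi_d\le(\kappa+1)\delta .
\end{equation}
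This deterministic algorithm stays fixed until the end of Subsection \ref{hidbd}.

We answer each stage with an outcome that leaves as many satisfying sets of size $k$ as possible. Let $t_j$ be the total number of tests in the first $j$ stages, and let $\F_j$ be the family of satisfying sets of size $k$ after them. Then
\begin{equation}\label{popular}
 |\F_j|\ge2^{-t_j}\binom nk .
\end{equation}

Let $j<r$, and suppose that stage $j+1$ has $T$ tests. Lemma \ref{hidlem} gives two random satisfying sets, $\K$ and $\K^+$. Summing its part 3) over the $T$ tests shows that at least one of them meets the bias condition \eqref{bias} of Lemma \ref{typlem}. Both meet the spread condition \eqref{spread} with $\Delta=33t_j+67k$, by \eqref{popular} and part 2) respectively. So Lemma \ref{typlem} gives
\begin{equation}\label{key}
 2^{33t_j+73k}\big(2^{\rho-\eta^2T/512}+\delta\big)\ge1 .
\end{equation}

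Put $u_j=33t_j+74k+\rho$, and suppose that $u_j\le\log(1/\delta)$. Then the term in $\delta$ contributes at most $1/2$ to \eqref{key}, and it follows that $\eta^2T/512\le u_j$. Therefore
\begin{equation}\label{growth}
 u_{j+1}=u_j+33T\le\frac{2^{15}}{\eta^2}\,u_j .
\end{equation}

Now let $M=\min\{\log\binom nk,\log(1/\delta)\}$. The algorithm gives the same output on all of $\F_r$, so it succeeds on at most one member. By \eqref{fail} and \eqref{popular},
\[ 2^{-t_r}\le\binom nk^{-1}+(\kappa+1)\delta\le(k+2)2^{-M}, \]
and hence $u_r\ge M$. Inequality \eqref{growth} applies at every step before $u_j$ first reaches $M$, so
\[ M\le\left(\frac{2^{15}}{\eta^2}\right)^{\!r}u_0=\left(\frac{2^{15}}{\eta^2}\right)^{\!r}(\rho+74k). \]
This is \eqref{lower}, and Theorem \ref{main} follows.

To obtain Theorem \ref{capthm}, write $H=\log\binom nk$. We have $k'=o(H)$ and $\eta\ge\eta_0=\min\{\lambda-1,1\}$. Since $\log\binom nd$ is concave in $d$ and vanishes at $d=0$, for large $n$ every admissible size $d$ satisfies
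\[ H\le\log\binom nd\le(\lambda+1)H . \]
So an algorithm of rate $R\le1$ has redundancy at most $(1/R-1)(\lambda+1)H$. Letting $n\to\infty$ in \eqref{lower} gives
\[ \frac1R-1\ge\frac{1}{\lambda+1}\left(\frac{\eta_0^2}{2^{15}}\right)^{\!r}, \]
which implies the first inequality in \eqref{cap}. An algorithm of redundancy $\rho$ has rate at least $1-\rho/H$, so \eqref{upper} implies the second. \hfill$\IEEEQED$

\subsection{Typicality converse}\label{typbd}

Biased tests have few likely outcomes, and so can separate few defective sets. This is the principle behind \cite[Lemma 1]{aldridge}. We need a version for one stage of an adaptive algorithm, with arbitrary dependence between the tests and a nonuniform defective set.

\begin{lemma}\label{typlem}
Let $\tau$ be a transcript of $j<r$ stages, after which the next stage has $T$ tests. Let $\L$ be a random admissible set that is always satisfying for $\tau$. Suppose there is an event $E$, with $\PP(E)\ge1-\eta/32$, such that
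\begin{equation}\label{spread}
 \PP(\L=S,\,E)\le2^\Delta\binom n{|S|}^{-1}\quad\text{for all sets }S.
\end{equation}
Let $q_i$ be the probability that the $i$th test of the next stage misses $\L$, and suppose that
\begin{equation}\label{bias}
 \sum_{i=1}^T\left|q_i-\frac12\right|\ge\frac{\eta T}{16}.
\end{equation}
Then $2^{\Delta+6k}\big(2^{\rho-\eta^2T/512}+\delta\big)\ge1$.
\end{lemma}

\begin{IEEEproof}
Let $\vec Y\in\{0,1\}^T$ be the outcome of the stage when $\L$ is the defective set. Let $\vec y^*$ record a most likely value of each coordinate, and let $B$ be the Hamming ball of radius $(1/2-\eta/32)T$ around $\vec y^*$.

By \eqref{bias}, the expected distance from $\vec Y$ to $\vec y^*$ is at most $(1/2-\eta/16)T$. Markov's inequality gives
\[ \PP(\vec Y\notin B)\le\frac{1/2-\eta/16}{1/2-\eta/32}\le1-\frac\eta{16}, \]
which also holds trivially if $T=0$. Hence
\begin{equation}\label{inball}
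 \PP(\vec Y\in B,\,E)\ge\frac{\eta}{32}.
\end{equation}
On the other hand, Hoeffding's inequality for a uniformly random string gives
\[ |B|\le2^T\ee^{-\eta^2T/512}\le2^{T-\eta^2T/512}. \]

Fix an admissible size $d$ and an outcome $\vec y\in B$. Consider the sets of size $d$ on which the algorithm succeeds and whose transcript begins with $\tau\vec y$. Their complete transcripts are distinct, because their outputs are. These transcripts are prefix-free, have length at most $\log\binom nd+\rho$, and share a prefix of length at least $T$. By Kraft's inequality, there are at most $\binom nd2^{\rho-T}$ of them.

Adding in the sets on which the algorithm does not succeed, at most
\[ \binom nd\big(2^{\rho-\eta^2T/512}+\phi_d\big) \]
satisfying sets of size $d$ give an outcome in $B$. Summing over $d$, and using \eqref{fail}, \eqref{spread} and \eqref{inball}, we get
\[ \frac\eta{32}\le2^\Delta(\kappa+1)\big(2^{\rho-\eta^2T/512}+\delta\big). \]
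Since $32(\kappa+1)/\eta\le64k\le2^{6k}$, the lemma follows.
\end{IEEEproof}

\subsection{Hidden defectives}\label{hidbd}

By \eqref{sandwich}, any items of $\KCOMP$ can be added to a satisfying set without changing the transcript. Hiding defectives in this way is a standard device in converses \cite{aldridge,mezard,dm}. What matters here is how we choose them. A uniform choice from $\KCOMP$ would not work, because the algorithm could aim its next tests at the items most likely to be defective. So we sample from the posterior marginal, which puts the new defectives wherever the algorithm expects to find the old ones.

\begin{lemma}\label{hidlem}
Let $t\ge0$, and let $\F$ be a family of sets of size $k$, all satisfying for a transcript $\tau$, with $|\F|\ge2^{-t}\binom nk$. Let $\K$ be uniform on $\F$, and put $\mu(i)=\PP(i\in\K)/k$. Draw $Z_1,\dots,Z_\kappa$ from $\mu$, independently of each other and of $\K$, and let
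\[ \K^+=\K\cup\{Z_1,\dots,Z_\kappa\}. \]
Then the following hold.
\begin{enumerate}
\item $\K^+$ is always admissible and satisfying for $\tau$.
\item There is an event $E$, with $\PP(E)\ge1-\eta/32$, for which $\K^+$ obeys \eqref{spread} with $\Delta=33t+67k$.
\item If a test misses $\K$ with probability $q$ and misses $\K^+$ with probability $q^+$, then
\[ \left|q-\frac12\right|+\left|q^+-\frac12\right|\ge\frac\eta8 . \]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The size of $\K^+$ lies between $k$ and $k+\kappa$. An item with $\mu(i)>0$ belongs to a satisfying set, so it lies in no negative test of $\tau$. Now apply \eqref{sandwich}.

2) By subadditivity of entropy and the bound $h(p)\le p\log(\ee/p)$,
\[ k\log\frac nk-t\le\log|\F|\le\sum_{i=1}^n k\mu(i)\log\frac{\ee}{k\mu(i)} . \]
Rearranging gives
\[ \sum_{i=1}^n\mu(i)\log\big(n\mu(i)\big)\le\frac tk+\log\ee . \]
Each term on the left is at least $-(\log\ee)/(\ee n)$. Dropping the negative terms, we obtain
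\[ \EE\log^+\big(n\mu(Z_1)\big)\le\frac tk+\left(1+\frac1\ee\right)\log\ee\le\frac tk+2 . \]
So $W=\sum_{l=1}^{\kappa}\log^+(n\mu(Z_l))$ has mean at most $\eta(t+2k)$. Let $E$ be the event that $W\le32(t+2k)$. By Markov's inequality, $\PP(E)\ge1-\eta/32$.

Any value of $(\K,Z_1,\dots,Z_\kappa)$ for which $E$ holds has probability at most
\[ 2^t\binom nk^{-1}\cdot2^{32t+64k}\,n^{-\kappa}. \]
An admissible set $S$ of size $d\le2k$ arises as $\K^+$ from at most $2^dd^\kappa\le2^{3k}k^\kappa$ such values. Therefore
\[ \PP(\K^+=S,\,E)\le2^{33t+67k}\left(\frac kn\right)^{\!\kappa}\binom nk^{-1}. \]
The claim follows, since $\binom nd\le\binom nk(n/k)^{d-k}\le\binom nk(n/k)^\kappa$.

3) If $q\notin[1/4,3/4]$, the first term alone is large enough. So assume that $q\in[1/4,3/4]$, and let $P$ be the set of items in the test. Then $k\mu(P)=\EE|\K\cap P|\ge1-q$, and so
\[ q^+=q\big(1-\mu(P)\big)^\kappa\le q\,\ee^{-\eta(1-q)} . \]
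Using $1-\ee^{-x}\ge2x/3$ for $0\le x\le3/4$, we conclude that
\[ q-q^+\ge\frac23\,\eta\,q(1-q)\ge\frac\eta8 , \]
and the triangle inequality finishes the proof.
\end{IEEEproof}

\subsection{Achievability for GS}\label{gsbd}

\begin{lemma}\label{gslem}
GS uses at most $2+3001s$ stages. On any defective set of size $d\le k'$, it uses at most
\[ \log\binom nd+O\left(2^{-s}\log\binom n{k'}+k'+s\right) \]
tests, where the implied constant is absolute.
\end{lemma}

The accounting is as follows. A defective that first gets a cell of its own at depth $m$ has had the first $m$ bits of its label found for free. Discovering it in a checking step costs a constant times the step length, and the step length is at most $m/300$. So the saving exceeds the cost.

\begin{IEEEproof}
We count stages first. For $m\ge300$ we have $\lfloor m/300\rfloor\ge m/600$, so the depth at least doubles every $600$ phases until it reaches $\ell$. Since $m_0\ge2^{-s}\ell$, this gives $J\le600s$.

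The quantity $\log(\gamma/\gamma_{\min})$ is always an integer between $0$ and $s$, and it falls by at most $2$ per phase. So the guess is doubled at most $s+2J$ times in all. The number of stages is thus at most $2+3J+(s+2J)\le2+3001s$.

We now count tests. The first two stages use
\[ O(k'm_0)=O(k'+2^{-s}k'\ell) \]
tests. For phase $j$, write $c_j$ for the number of checking stages, $G_j$ for the guess in the last of them, and $a_j$ for the number of live children that are not nominees. Write $v_j$ for the number of live cells at depth $m_j$, so that $v_J=d$.

Nomination uses $v_jw_j$ tests, and confirmation uses at most $4G_j$. Put $f(x)=x\log(\ee k'2^{w_j}/x)$. The guesses in the phase are distinct numbers of the form $2^{-i}G_j$, so checking uses at most
\[ c_j+5\sum_{i\ge0}f(2^{-i}G_j)=c_j+10f(G_j)+10G_j \]
tests. By \eqref{xlog},
\begin{align*}
 f(G_j)&=2G_jw_j+G_j\log\frac{\ee k'2^{-w_j}}{G_j}\\
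       &\le2G_jw_j+k'2^{-w_j}\log\ee .
\end{align*}
As $w_j\ge1$, the whole phase uses at most
\begin{equation}\label{phase}
 v_jw_j+34G_jw_j+15k'2^{-w_j}+c_j
\end{equation}
tests. We sum the four terms over $j$ in turn.

For the first term, note that a cell with only one live child nominates that child. So a cell with $i\ge1$ live children that are not nominees has at least $\max\{i,2\}\ge1+i/2$ live children. Hence $v_{j+1}-v_j\ge a_j/2$. Summing by parts, and using $m_{j+1}\ge300w_j$, we get
\begin{align}
 \sum_jv_jw_j&=d\ell-v_0m_0-\sum_j(v_{j+1}-v_j)m_{j+1}\notag\\
             &\le d\ell-150\sum_ja_jw_j .\label{saving}
\end{align}

For the second term, suppose the guess is doubled in phase $j$. Then the guess $G_j/2$ gave too long a list, so $a_j>G_j/2$ by Lemma \ref{listlem}. If it is not doubled, then $G_j=\max\{G_{j-1}/4,\gamma_{\min}\}$, where $G_{-1}=0$. In both cases
\begin{equation}\label{guess}
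 G_j\le\tfrac14G_{j-1}+\gamma_{\min}+2a_j .
\end{equation}
For $1\le j<J$ we have $w_{j-1}=\lfloor m_{j-1}/300\rfloor$. So $m_j<301w_{j-1}+300$, and hence $w_j\le2w_{j-1}$. Multiplying \eqref{guess} by $w_j$ and summing therefore gives
\[ \sum_jG_jw_j\le\frac12\sum_jG_jw_j+\gamma_{\min}\ell+2\sum_ja_jw_j , \]
and so
\begin{equation}\label{cost}
 34\sum_jG_jw_j\le68\cdot2^{-s}k'\ell+136\sum_ja_jw_j .
\end{equation}
The last term of \eqref{cost} is covered by the saving in \eqref{saving}.

For the third term, apart from the last phase, each positive integer occurs as $w_j$ at most $300$ times. So $\sum_j2^{-w_j}\le301$. For the fourth term, $\sum_jc_j\le s+3J=O(s)$.

Altogether, GS uses at most $d\ell+O(2^{-s}k'\ell+k'+s)$ tests. Finally, $d\ell\le\log\binom nd+d$ for every $d\le k'$. Applying this to both $d$ and $k'$ gives the stated bound.
\end{IEEEproof}

\section{Corollaries and open problems}\label{corrs}

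In the first three corollaries, $\lambda>1$ is fixed, $k=o(n)$ and $k'=\lceil\lambda k\rceil$.

\begin{corollary}
We have $C_r<1$ for every $r$, and $C_r\to1$ as $r\to\infty$. There is an integer $c=c(\lambda)$ such that $C_r<C_{cr}$ for all $r\ge2$.
\end{corollary}

\begin{IEEEproof}
Use \eqref{cap}, with $c$ so large that $A'2^{-bcr}<2^{-ar}$ for all $r\ge2$.
\end{IEEEproof}

We do not know whether $C_r<C_{r+1}$ for every $r$. It would also be interesting to find the true exponent in \eqref{cap}, as our two constants are far apart.

\begin{corollary}
Let $k=\Theta(n^\theta)$ with $\theta\in(0,1)$. Then $O(\log\log n)$ stages suffice for zero-error testing with redundancy $O(k)$. Conversely, for any fixed $\alpha\in[0,1)$, redundancy $O(k(\log n)^\alpha)$ requires $\Omega(\log\log n)$ stages.
\end{corollary}

\begin{IEEEproof}
For the first statement, take $r=\lceil b^{-1}\log\log n\rceil$ in \eqref{upper}. For the second, \eqref{lower} forces $(2^{15}/\eta^2)^r=\Omega((\log n)^{1-\alpha})$.
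\end{IEEEproof}

Taking $k=1$ and $k'=2$ in \eqref{lower} shows in the same way that a zero-error algorithm using $d\log(n/d)+O(d)$ tests for every $d\ge1$ needs $\Omega(\log\log n)$ stages. This complements the bound of \cite{dm}, which grows with $d$.

Our next result locates the error probability at which the hierarchy appears. For a constant error probability, boundedly many stages were already known to suffice \cite{dm2}.

\begin{corollary}
Let $\delta=\delta(n)\in[0,1)$. There is a fixed $r$ with $\rho_r(\delta)=o\big(\log\binom nk\big)$ if and only if
\begin{equation}\label{subexp}
 \log\frac1\delta=o\left(\log\binom nk\right).
\end{equation}
In that case five stages are enough.
\end{corollary}

\begin{IEEEproof}
If \eqref{subexp} fails, then \eqref{lower} gives $\rho_r(\delta)=\Omega\big(\log\binom nk\big)$ along a subsequence, for every fixed $r$.

Now assume \eqref{subexp}, and use the notation of Subsection \ref{gsalg}. Let $\epsilon=\epsilon(n)$ tend to $0$ so slowly that $\epsilon^2\ell\to\infty$ and $\log(1/\delta)=o(\epsilon^2k'\ell)$. Put $m=\lceil\epsilon\ell\rceil$ and $u=\lceil\epsilon k'\rceil$. Assign the labels by a uniformly random injection. Run GS with just two depths, $m_0=m$ and $m_1=\ell$, and with a single checking stage in which $g=2(u-1)$. Give up if the list is too long. This takes five stages.

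Reveal the labels of the $d$ defectives one at a time. Given the earlier labels, each falls in an already live cell at depth $m$ with probability at most $2^{-m}$. Hence, for large $n$,
\[ \PP(d-v_0\ge u)\le2^{k'}2^{-mu}\le2^{k'-\epsilon^2k'\ell}\le\delta . \]
If $d-v_0<u$, then $a_0\le2(d-v_0)\le g$, so the algorithm finds $\K$. Since $g\le2\epsilon k'$, it uses at most
\[ O(k'm)+d\ell+O(g\ell+k')\le\log\binom nd+o\left(\log\binom nk\right) \]
tests.
\end{IEEEproof}

Lastly, we return to the problem with a single budget.

\begin{corollary}\label{classical}
Let $\epsilon\in(0,1/2)$ and $k'=o(n)$. For large $n$, there is a deterministic algorithm with $O(\log(1/\epsilon))$ stages that finds any set of at most $k'$ defectives with at most $(1+\epsilon)\log\binom n{k'}$ tests. The implied constant is absolute.
\end{corollary}

\begin{IEEEproof}
Apply Lemma \ref{gslem} with $s=\log(1/\epsilon)+O(1)$, and note that $k'+s=o\big(\log\binom n{k'}\big)$.
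\end{IEEEproof}

In particular, any number of stages that tends to infinity, however slowly, attains rate $1$ with zero error.

The main question we leave open is whether the number of stages in Corollary \ref{classical} must grow as $\epsilon\to0$ when $k'\to\infty$. Our converse does not decide this. With a single budget, an algorithm can afford to waste tests on sets that are noticeably smaller than $k'$, so it need not balance its tests for two sizes at once. We conjecture that the hierarchy is infinite in that setting too.

\end{document}
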